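\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\Perp}{\perp \!\!\! \perp}

\title{Choice Histories and Treatment Effects: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When treatment choice is random at the individual level, an
instrument weights each person's treatment effect by the change in her
probability of treatment. A result of de Paula and Tamer shows that panel data
identify how effects vary with these probabilities, except among people who are
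always or never treated. Their long-panel argument reconstructs two signed
measures from moments of every order. This paper proves the full result without
solving a moment problem. A person's treatment probabilities are functions of
her choice history, so it is enough to regress outcomes on that history and
apply iterated expectations. The shorter proof also uses fewer assumptions. The
long-panel conclusions hold when the path of the instrument depends on the
person's type, and they do not require every path to have positive probability.
\end{abstract}

\section{Introduction}

In the instrumental-variables (IV) model of \citet{imbensangrist1994}, the value
of the instrument determines whether a given person is treated. Suppose instead
that person $i$ takes treatment with probability $p_i(z)$ when the instrument,
or state, equals $z$. Let $\Delta_i$ be her mean treatment effect, and for two
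states $z$ and $z'$ write
\[
        P_i=\bigl(p_i(z),p_i(z')\bigr),
        \qquad
        r_i=p_i(z')-p_i(z).
\]
The Wald estimand is then $\E[\Delta_i r_i]/\E[r_i]$
\citep{dinardolee2011,small2017}. To interpret it, one would like to know the
distribution of $P_i$ and the way in which $\Delta_i$ varies with $P_i$.

\citet{depaulatamer2026}, henceforth DT, show that repeated choices supply this
information. Their main identification result, Proposition~6, has three parts. A
panel of length $T$ identifies $\E[\Delta_i g(P_i)]$ for polynomials $g$ of
degree at most $T$ that vanish at $(0,0)$ and $(1,1)$. A long panel identifies
the law of $P_i$ and, away from those corners, $\E[\Delta_i\mid P_i]$. It also
identifies $\E[\Delta_i\mid r_i]$ where $r_i\neq0$.

The only proof of which I am aware is the one DT sketch. It obtains the law of
$P_i$ from the strong law of large numbers. It then identifies outcome--choice
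moments of all orders, passes from polynomials to continuous functions by
Weierstrass approximation, and concludes that two signed measures are
determined, each away from one corner. Differentiating these measures gives
$\E[\Delta_i\mid P_i]$. Integrating against the conditional law of $P_i$ given
$r_i$ finishes the argument.

This paper keeps the first of these steps and replaces the others by iterated
expectations. The strong law delivers more than a distribution: it makes $P_i$
itself a function of the person's observed history $H_i$ of states and choices.
For a history in which she is treated at date $t$ and untreated at date $t'$,
\begin{equation}
        \E[\Delta_i\mid H_i]=\E[Y_{it}-Y_{it'}\mid H_i].
        \label{eq:intro}
\end{equation}
Such dates exist whenever $P_i$ is not one of the two corners. Averaging
\eqref{eq:intro} given $P_i$, or given $r_i$, therefore yields the two
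schedules.

Both ingredients have precedents. Identification of average effects among people
whose treatment changes is due to \citet{chamberlain1982}. It is developed by
\citet{chernozhukovetal2013}, who also sort histories by the first date at which
a treatment value occurs, as I do below. Adjusting for a latent variable
recovered from many treatments is the proposal of \citet{wangblei2019}.
\citet{adamshansen2024} formulate that proposal for infinite sequences, and
their Example~2 recovers the latent variable by the law of large numbers.
\citet{arkhangelskyimbens2022,arkhangelskyimbens2024} adjust for statistics of
the assignment path, such as the fraction treated. What is added here is the
observation that these ideas, taken together, remove the moment problem from
DT's theorem.

The paper thus makes two contributions. First, it proves the long-panel parts of
the theorem in a few lines and independently of the finite-panel part. The
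finite-panel part is already elementary, and I include a streamlined form of
DT's calculation so that the whole theorem is proved. Second, it shows that the
long-panel parts need neither independence between states and types nor richness
of the state paths.

\section{Stochastic Choices and Outcomes in a Panel}
\label{sec:model}

Individual $i$ is followed for $T\leq\infty$ periods. The data are covariates
$X_i$ and, for each period, an outcome $Y_{it}\in\mathbb R$, a treatment
$D_{it}\in\{0,1\}$ and a state $Z_{it}$. Let $\bZ_i$ and $\bD_i$ be the complete
state and treatment paths. The \emph{history}
\[
        H_i=(X_i,\bZ_i,\bD_i)
\]
collects all observables other than outcomes. A latent type $G_i$ determines
$X_i$, the treatment probability $p_i(s)$ in each state $s$, and the mean
potential outcomes $\mu_i(0)$ and $\mu_i(1)$. Put $\Delta_i=\mu_i(1)-\mu_i(0)$,
$p_i(1\mid s)=p_i(s)$ and $p_i(0\mid s)=1-p_i(s)$.

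An object is \emph{identified} if any two models that satisfy the assumptions
and give the same law to the observables agree on it. Conditional means are
compared almost everywhere, and equalities between random variables hold almost
surely.

\begin{assumption}[Choices and outcomes given the type]
\label{ass:type}
\leavevmode
\begin{itemize}
\item[(i)] Given $(G_i,\bZ_i)$, the treatments $D_{it}$ are independent over
time, and $D_{it}=1$ with probability $p_i(Z_{it})$.
\item[(ii)] The variables $\mu_i(0)$, $\mu_i(1)$ and $Y_{it}$ are integrable,
and $\E[Y_{it}\mid G_i,H_i]=\mu_i(D_{it})$ for each $t$.
\end{itemize}
\end{assumption}

Part (i) is DT's Assumption~4(ii). Part (ii) is their Assumption~4(iii),
evaluated at the realized treatment and combined with exclusion (their
Assumption~3).\footnote{DT state integrability for $\mu_i(d)$. It is implicit
for $Y_{it}$, whose expectations they take. Appendix~\ref{app:conventions} shows
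that the theorem fails if this convention is simply dropped. It also checks that
Assumption~\ref{ass:type} holds at $T=\infty$ when it holds at every finite
horizon.} Outcome shocks may be arbitrarily dependent over time. The next
assumption is used only when $T$ is finite.

\begin{assumption}[Exogenous and rich state paths]
\label{ass:design}
$\bZ_i\Perp G_i\mid X_i$, and $\Pr(\bZ_i=\zeta\mid X_i)>0$ for every
$\zeta\in\{z,z'\}^T$.
\end{assumption}

These are the covariate versions of the independence in DT's Assumption~4(iv)
and of their Assumption~5. The unconditional versions are a special case: since
$X_i$ is a function of $G_i$, $\bZ_i\Perp G_i$ implies both
$\bZ_i\Perp G_i\mid X_i$ and $\Pr(\bZ_i=\zeta\mid X_i)=\Pr(\bZ_i=\zeta)$.

\section{What Choice Histories Identify}
\label{sec:main}

Let $F_P$ and $F_r$ be the laws of $P_i$ and $r_i$. The targets are
\[
m_d(P)=\E[\mu_i(d)\mid P_i=P],
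\qquad
\gamma(P)=m_1(P)-m_0(P),
\qquad
\beta(r)=\E[\Delta_i\mid r_i=r].
\]
Write $c_d=(1-d,1-d)$ for the corner at which arm $d$ has probability zero in
both states. The following is DT's Proposition~6, with weaker hypotheses in
parts (b) and (c).

\begin{proposition}[Identification of effects given treatment probabilities]
\label{prop:main}
Let Assumption~\ref{ass:type} hold.
\begin{itemize}
\item[(a)] If $T<\infty$ and Assumption~\ref{ass:design} holds, then
$\E[\Delta_i g(P_i)]$ is identified whenever $g$ is a polynomial of degree at
most $T$ that vanishes at $c_0$ and $c_1$. This includes $\E[\Delta_i r_i^k]$
for $1\leq k\leq T$.
\item[(b)] If $T=\infty$ and, almost surely, $\bZ_i$ visits both $z$ and $z'$
infinitely often, then $F_P$ is identified. So is $m_d(P)$, for $d=0,1$ and
$F_P$-almost every $P\neq c_d$. Hence $\gamma(P)$ is identified for $F_P$-almost
every $P\notin\{c_0,c_1\}$, on the diagonal $r=0$ as well as off it.
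\item[(c)] Under the conditions of (b), $\beta(r)$ is identified for
$F_r$-almost every $r\neq0$.
\end{itemize}
\end{proposition}

\begin{proof}
For part (a), fix $d$. The pair $(p_i(d\mid z),p_i(d\mid z'))$ gives affine
coordinates for $P_i$ with origin $c_d$. Since $g(c_d)=0$, $g(P_i)$ is a known
linear combination of the terms $p_i(d\mid z)^a\,p_i(d\mid z')^b$ with
$1\leq a+b\leq T$. Let $\zeta^a$ be the path equal to $z$ for the first $a$
periods and to $z'$ afterwards. By Assumption~\ref{ass:type},
\begin{equation}
\E\bigl[Y_{i1}\1\{D_{i1}=\dots=D_{i,a+b}=d\}\bigm| G_i,\bZ_i=\zeta^a\bigr]
=\mu_i(d)\,p_i(d\mid z)^a\,p_i(d\mid z')^b .
\label{eq:run}
\end{equation}
Average given $(X_i,\bZ_i=\zeta^a)$ and then over the marginal law of $X_i$. The
left side becomes observable. By Assumption~\ref{ass:design}, the right side
becomes its unconditional mean. This identifies $\E[\mu_i(d)g(P_i)]$ for each
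$d$, and hence their difference.

For part (b), take $s\in\{z,z'\}$. Given $(G_i,\bZ_i)$, the dates of the visits
to $s$ are fixed and the choices on those dates are i.i.d.\
Bernoulli$(p_i(s))$. The strong law of large numbers gives
\begin{equation}
p_i(s)=\lim_{n\to\infty}
\frac{\sum_{t\leq n}D_{it}\1\{Z_{it}=s\}}{\sum_{t\leq n}\1\{Z_{it}=s\}} .
\label{eq:frequency}
\end{equation}
Thus $P_i$ is a known function of $H_i$, which identifies $F_P$. If arm $d$ is
never chosen, both limits equal $1-d$. So arm $d$ is chosen at least once on the
event $\{P_i\neq c_d\}$.

Set $M_i(d)=\E[Y_{it}\mid H_i]$ on the histories in which $t$ is the first date
with $D_{it}=d$, and set $M_i(d)=0$ if there is no such date. This function of
$H_i$ is determined by the law of the observables. Because $D_{it}$ is part of
$H_i$, Assumption~\ref{ass:type}(ii) gives
$\E[Y_{it}\mid H_i]=\E[\mu_i(d)\mid H_i]$ on $\{D_{it}=d\}$. Therefore
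\begin{equation}
M_i(d)=\1\{D_{it}=d\text{ for some }t\}\;\E[\mu_i(d)\mid H_i].
\label{eq:history}
\end{equation}
In particular, $M_i(d)$ is integrable and equals $\E[\mu_i(d)\mid H_i]$ on
$\{P_i\neq c_d\}$. That event depends only on $P_i$, and $P_i$ is a function of
$H_i$, so iterated expectations give
\begin{equation}
m_d(P_i)=\E[M_i(d)\mid P_i]\qquad\text{on }\{P_i\neq c_d\}.
\label{eq:md}
\end{equation}
The right side is identified, which proves (b).

For part (c), $r_i\neq0$ rules out both corners, so
$M_i(1)-M_i(0)=\E[\Delta_i\mid H_i]$ on $\{r_i\neq0\}$. Conditioning on $r_i$
instead of $P_i$ gives
\[
\beta(r_i)=\E[M_i(1)-M_i(0)\mid r_i]\qquad\text{on }\{r_i\neq0\}.\qedhere
\]
\end{proof}

The cross-sectional weighting formula is the case $T=1$, $g(P_i)=r_i$ of part
(a). There $r_i=p_i(1\mid z')-p_i(1\mid z)=p_i(0\mid z)-p_i(0\mid z')$, and the
four instances of \eqref{eq:run} combine into the reduced form,
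\[
\E[\Delta_i r_i]
=\E\bigl\{\E[Y_{i1}\mid X_i,Z_{i1}=z']-\E[Y_{i1}\mid X_i,Z_{i1}=z]\bigr\}.
\]

The long-panel argument takes time averages of choices only. A person's average
treated outcome need not converge to $\mu_i(1)$, since her outcome shock may be
the same in every period. The regression in \eqref{eq:history} removes that
shock by averaging across people. The same identity handles general weights and
more than two states.

\begin{corollary}[Weighted effects in long panels]
\label{cor:weights}
Let Assumption~\ref{ass:type} hold with $T=\infty$, and let each state in a
finite set $\mathcal Z_0$ be visited infinitely often, almost surely. Let $w_i$
be an identified function of $X_i$ and $(p_i(s))_{s\in\mathcal Z_0}$ that
vanishes when these probabilities are all zero or all one. Then the law of $w_i$
is identified and, if $\E|\Delta_i w_i|<\infty$,
\[
        \E[\Delta_i w_i]=\E\bigl[\{M_i(1)-M_i(0)\}\,w_i\bigr].
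\]
\end{corollary}

\begin{proof}
Equation~\eqref{eq:frequency} holds for each $s\in\mathcal Z_0$. Hence $w_i$ is
an identified function of $H_i$ and is zero unless both arms are chosen. By
\eqref{eq:history}, $\E[\Delta_i w_i\mid H_i]=\{M_i(1)-M_i(0)\}w_i$. Now take
expectations.
\end{proof}

The weights $\max(r_i,0)$ and $\max(-r_i,0)$ separate the people whom the
instrument pushes toward treatment from those it pushes away. The two-stage
least squares weights in DT's Corollary~2 are also covered, because they are
linear in the $p_i(s)$ with coefficients that add to zero.

\begin{remark}[One outcome per person]
In the setting of part (b), suppose also that $Z_{i1}\Perp G_i$ and that
$\pi_s=\Pr(Z_{i1}=s)>0$ for $s=z,z'$. Let
\[
I_{id}=\1\bigl\{D_{i1}=d,\ Z_{i1}\in\{z,z'\}\bigr\},
\qquad
e_d(P_i)=\pi_z\,p_i(d\mid z)+\pi_{z'}\,p_i(d\mid z').
\]
Assumption~\ref{ass:type} gives $\E[Y_{i1}I_{id}\mid G_i]=\mu_i(d)e_d(P_i)$.
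Conditioning on $P_i$ and dividing,
\[
m_d(P_i)=\frac{\E[Y_{i1}I_{id}\mid P_i]}{e_d(P_i)}
\qquad\text{on }\{P_i\neq c_d\}.
\]
A long record of choices and the first-period outcome are therefore enough. This
is the propensity-score argument of \citet{rosenbaumrubin1983}, with the score
observed through \eqref{eq:frequency}.
\end{remark}

\section{Discussion: Which Assumptions the Long Panel Uses}
\label{sec:discussion}

A proof through moments must combine information from different state paths.
Those paths have to occur, and the people who follow them have to be comparable.
This is the role of Assumption~\ref{ass:design}. Equation~\eqref{eq:history}
holds one history at a time, so parts (b) and (c) do not use that assumption.
They apply if everyone faces the same alternating sequence $z,z',z,z',\ldots$.
They also apply if people with large gains are encouraged more often than
others.

Serial independence of choices enters parts (b) and (c) only through
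\eqref{eq:frequency}. Assumption~\ref{ass:type}(i) can therefore be replaced
there by any model of serially dependent choices in which the treatment
frequencies converge almost surely to $p_i(z)$ and $p_i(z')$.

Assumption~\ref{ass:type}(ii) remains restrictive. It conditions on future
states and choices, so it generally fails if people or administrators respond to
past outcome shocks. It also excludes trends in mean outcomes and lagged effects
of treatment. DT's model carries the same restrictions, and the present argument
does not relax them.

\section{Conclusion}

In a long panel, individual treatment probabilities can be handled like observed
covariates. Unless they are all zero or all one, the history that reveals them
also contains a treated and an untreated period. These two facts and iterated
expectations identify how treatment effects vary with the probabilities, and
with them the weighted effects that IV methods estimate.

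\appendix

\section{Two Conventions in the Panel Model}
\label{app:conventions}

This appendix concerns the reading of DT's hypotheses as
Assumption~\ref{ass:type}.

\paragraph{The infinite horizon.}
Suppose Assumption~\ref{ass:type} holds for every finite truncation of an
infinite panel. Let $\xi$ be integrable, let $\mathcal F_n$ be increasing
sigma-fields, and suppose $\E[\xi\mid\mathcal F_n]=0$ for all large $n$. The
events $A$ with $\E[\xi\1_A]=0$ form a monotone class containing the algebra
$\bigcup_n\mathcal F_n$, so $\E[\xi\mid\sigma(\bigcup_n\mathcal F_n)]=0$. To
obtain part (i) at $T=\infty$, take
\[
\xi=\1\{D_{i1}=d_1,\ldots,D_{ik}=d_k\}-\prod_{t\leq k}p_i(d_t\mid Z_{it}),
\]
with $\mathcal F_n$ generated by $G_i$ and the first $n$ states. To obtain part
(ii), take $\xi=Y_{it}-\mu_i(D_{it})$ and add the first $n$ choices to
$\mathcal F_n$. The finite-horizon laws determine the law of the infinite panel,
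so it does not matter which of the two is regarded as observed.

\paragraph{Integrable outcomes.}
If outcomes were required to have means only within types, integrability of
$\mu_i(d)$ would not give identification. Let $V_i$ take each of the values
$2^k$ and $-2^k$ with probability $2^{-k-1}$, for $k\geq1$. In every period and
state, let the treated outcome be $V_i$ and the untreated outcome be zero. Draw
states and treatments by fair coin tosses, independently of each other and of
$V_i$, so that $P_i=(\frac12,\frac12)$.

Let the type be the cell containing $V_i$ in a partition of its support. With
cells $\{2^k,-2^k\}$, $k\geq1$, every type has $\mu_i(1)=0$. With cells $\{-2\}$
and $\{2^k,-2^{k+1}\}$, $k\geq1$, every two-point cell still has mean zero,
while the cell $\{-2\}$ has probability $1/4$. Both models have bounded
$\mu_i(d)$, satisfy DT's restrictions type by type, and generate the same data.
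Yet $\gamma(\frac12,\frac12)$ is $0$ in the first and $-1/2$ in the second.

\begin{thebibliography}{99}

\bibitem[Adams and Hansen(2024)]{adamshansen2024}
Adams, J. and Hansen, N.~R. (2024).
Substitute adjustment via recovery of latent variables.
arXiv:2403.00202.

\bibitem[Arkhangelsky and Imbens(2022)]{arkhangelskyimbens2022}
Arkhangelsky, D. and Imbens, G.~W. (2022).
Doubly robust identification for causal panel data models.
\emph{The Econometrics Journal}, 25. arXiv:1909.09412.

\bibitem[Arkhangelsky and Imbens(2024)]{arkhangelskyimbens2024}
Arkhangelsky, D. and Imbens, G.~W. (2024).
Fixed effects and the generalized Mundlak estimator.
\emph{Review of Economic Studies}, 91. arXiv:1807.02099.

\bibitem[Chamberlain(1982)]{chamberlain1982}
Chamberlain, G. (1982).
Multivariate regression models for panel data.
\emph{Journal of Econometrics}, 18(1):5--46.

\bibitem[Chernozhukov et~al.(2013)]{chernozhukovetal2013}
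Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., and Newey, W. (2013).
Average and quantile effects in nonseparable panel models.
\emph{Econometrica}, 81(2):535--580.

\bibitem[de~Paula and Tamer(2026)]{depaulatamer2026}
de~Paula, \'A. and Tamer, E. (2026).
Stochastic potential choices and outcomes.
arXiv:2607.21413.

\bibitem[DiNardo and Lee(2011)]{dinardolee2011}
DiNardo, J. and Lee, D.~S. (2011).
Program evaluation and research designs.
In \emph{Handbook of Labor Economics}, volume 4A, pages 463--536. Elsevier.

\bibitem[Imbens and Angrist(1994)]{imbensangrist1994}
Imbens, G.~W. and Angrist, J.~D. (1994).
Identification and estimation of local average treatment effects.
\emph{Econometrica}, 62(2):467--475.

\bibitem[Rosenbaum and Rubin(1983)]{rosenbaumrubin1983}
Rosenbaum, P.~R. and Rubin, D.~B. (1983).
The central role of the propensity score in observational studies for causal
effects.
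\emph{Biometrika}, 70(1):41--55.

\bibitem[Small et~al.(2017)]{small2017}
Small, D.~S., Tan, Z., Ramsahai, R.~R., Lorch, S.~A., and Brookhart, M.~A.
(2017).
Instrumental variable estimation with a stochastic monotonicity assumption.
\emph{Statistical Science}, 32(4):561--579.

\bibitem[Wang and Blei(2019)]{wangblei2019}
Wang, Y. and Blei, D.~M. (2019).
The blessings of multiple causes.
\emph{Journal of the American Statistical Association}, 114(528):1574--1596.

\end{thebibliography}

\end{document}
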